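\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bk}{\bm{\kappa}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title{Limits of blind ranking beyond the eigenvector centrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

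\begin{abstract}
Roddenberry and Segarra showed that the eigenvector centrality ranking of a hidden graph can be inferred from filtered white noise, and proposed treating Katz and PageRank centralities next. We show that no such extension holds for all graphs and filters in their model, even if the filter is known. When the filter is the adjacency matrix, we construct families of graphs on which no estimator of the PageRank, closeness, or betweenness ranking is asymptotically better than a random guess, for any number of signals. We then consider degree centrality, and Katz centrality with attenuation at most $1-\epsilon$ times its critical value. For each small $\epsilon>0$, we find an open set of second-order filters, and families of dense graphs on $n$ nodes, for which a pairwise error rate below $1/2-\epsilon$ requires $\Omega(n^2)$ Gaussian signals. For the rational filters in this set, no number of signals suffices. On the same graphs, $O(n)$ signals give the eigenvector centrality ranking with error rate $\epsilon$. The second order is necessary, since Katz and degree centralities can always be estimated under a known first-order filter.
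\end{abstract}

\section{Introduction}

The edges of a network are often harder to measure than the activity of its nodes. Blind inference methods use this activity to estimate a feature of the network directly, without first reconstructing the edges. For the feature of node importance, Roddenberry and Segarra~\cite{rs} model the data as white noise passed through a polynomial of the adjacency matrix with non-negative coefficients. They rank the nodes by the leading eigenvector of the sample covariance, and bound the number of signals after which two given nodes are ordered correctly by eigenvector centrality.

Four other measures are named in~\cite{rs}. Closeness and betweenness appear as motivation, and Katz centrality and PageRank are proposed as the next targets. The last two are natural candidates because they, too, are defined through a spectrum. This leads to our question: \textit{Do filtered graph signals determine these other rankings, even approximately?}

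Consider, for instance, an analyst who records opinions in a social network and knows exactly how opinions are formed. One might expect that, given enough data, she could at least tell who has more friends. We show that there are networks in which she can sort almost everyone by eigenvector centrality, yet does essentially no better than a coin toss on this simpler question.

\medskip\noindent
{\bf Related work.}
The analysis of~\cite{rs} was refined in~\cite{rsjournal} and extended to filters that are not low-pass in~\cite{rsbeyond}. He and Wai~\cite{hw1,hw2} treat low-rank excitations. All of these works give sufficient conditions for estimating the eigenvector centrality. We know of no earlier lower bound for the other centralities in this model.

It is known that spectral information can leave the graph ambiguous. Conditions under which eigenvectors determine a graph are studied in~\cite{templates}, and non-isomorphic graphs with the same eigenspaces appear in~\cite{liu}. Other examples show that closed walk counts do not determine closeness and betweenness~\cite{rombach} or total walk counts~\cite{fuhl}. Ambiguity of the graph does not, however, imply ambiguity of a ranking. Collins and Sciriha~\cite{collins} show that graphs with the same bipartite double cover have the same walk counts, and the identity behind our Theorem~\ref{thm:positive} is an elementary fact of the same kind. Our lower bounds require one low-order filter with non-negative coefficients to produce the same, or nearly the same, covariance on unweighted graphs whose rankings are unrelated on almost all nodes. To obtain these graphs we rewire complete bipartite pieces between the cells of a regular partition. This device comes from switching constructions of cospectral graphs~\cite{gm,wqh}.

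\medskip\noindent
{\bf Contributions.}
We make three contributions, all for known filters. First, we show that PageRank, closeness, and betweenness rankings can be almost entirely hidden by a first-order filter. Second, we prove a lower bound for Katz and degree rankings that holds on an open set of second-order filters, on graphs where the method of~\cite{rs} succeeds. Third, we give an estimator of Katz and degree centralities for first-order filters. Together, these results give the smallest filter order at which each of the five rankings can fail to be identifiable.

\section{Notation and background}

\noindent
{\bf Graphs and centrality measures.}
Graphs are connected, undirected, and unweighted, with no loops. A graph on $n$ nodes has adjacency matrix $\bA$, degree vector $\bd=\bA\one$, diagonal degree matrix $\mathbf D$, and largest eigenvalue $\lambda_1$. Its eigenvector centrality $\bu$ is the positive unit eigenvector for $\lambda_1$. Up to normalization, the \emph{Katz centrality} and the \emph{PageRank} are
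\[
\bk=(\bI-\alpha\bA)^{-1}\one,\qquad \bm\pi=(\bI-\delta\bA\mathbf D^{-1})^{-1}\one,
\]
where $0<\alpha<1/\lambda_1$ and $0<\delta<1$. The \emph{closeness} of a node is the reciprocal of the sum of its distances to the other nodes. Its \emph{betweenness} is the sum, over unordered pairs of other nodes, of the fraction of their shortest paths that pass through it. We write $\one_X$ for the indicator of a set $X$, and $\|\cdot\|$ for the Euclidean and spectral norms.

We compare an estimate $\widehat\bc$ with a centrality vector $\bc$ through the fraction of pairs whose strict order is lost,
\[
\err(\bc,\widehat\bc)=\tbinom n2^{-1}\big|\{(i,j):c_i>c_j,\ \widehat c_i\le\widehat c_j\}\big|.
\]
A uniformly random ranking has expected error at most $1/2$.

\medskip\noindent
{\bf Graph signals and filters.}
As in~\cite{rs}, we observe $N$ independent signals
\begin{equation}\label{eq:model}
\by_\ell=\cH(\bA)\mathbf w_\ell,\qquad \ell=1,\dots,N,
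\end{equation}
where the filter $\cH$ is a nonconstant polynomial with non-negative coefficients. Its degree is its \emph{order}. The hidden inputs $\mathbf w_\ell$ have zero mean and identity covariance, so the signals have covariance $\bC=\cH(\bA)^2$. The \emph{spectral estimator} $\widehat\bu$ of~\cite{rs} is the leading unit eigenvector of $\widehat\bC=N^{-1}\sum_\ell\by_\ell\by_\ell^\top$. Following~\cite{rsjournal}, we fix its sign by $\one^\top\widehat\bu\ge0$.

Unless stated otherwise, the inputs are Gaussian, so equal covariances give identically distributed signals. This implication also holds for any rotation-invariant input, because two symmetric matrices with the same square differ by an orthogonal factor. It thus covers inputs uniform on the sphere of radius $\sqrt n$, which satisfy the boundedness hypothesis of~\cite{rs}.

\section{Blind ranking for general centralities}

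To make the lower bounds as strong as possible, we give the estimator more information than in~\cite{rs}.

\begin{Problem}\label{prob}
Given the filter $\cH$, a family $\cF$ of graphs on a common node set, and $N$ signals~\eqref{eq:model} from an unknown member of $\cF$, rank its nodes by a specified centrality $\bc$.
\end{Problem}

The best achievable error is $R_N(\cF)=\inf_{\widehat\bc}\max_{\bA\in\cF}\mathbb E\,\err(\bc,\widehat\bc)$, where the infimum runs over all estimators, possibly randomized.

All our families arise in the same way. We take disjoint \emph{blocks} $S_1,\dots,S_K$ of $q$ nodes each, with union $S$, and number the \emph{positions} in each block from $1$ to $q$. For a permutation $\sigma$ of the blocks, the permutation matrix $\bP_\sigma$ moves $S_a$ to $S_{\sigma(a)}$, preserves positions, and fixes all other nodes. The \emph{shuffles} of $\bA$ are the graphs $\bA_\sigma=\bP_\sigma\bA\bP_\sigma^\top$. The first lemma gives a condition under which a polynomial cannot distinguish them.

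\begin{Lemma}\label{lem:shuffle}
Let $\bM$ be a symmetric matrix such that each row, restricted to $S$, depends only on the block or only on the position. Let $\chi$ be a polynomial such that $\chi(\bM)\one_{S_a}$ does not depend on $a$. If $f$ is a polynomial and $\chi$ divides $f-c$ for a constant $c$, then $f(\bP_\sigma\bM\bP_\sigma^\top)=f(\bM)$ for all $\sigma$.
\end{Lemma}

\begin{proof}
Let $V_0$ be the span of the differences $\one_{S_a}-\one_{S_b}$. Let $V_1$ consist of the vectors supported on $S$ that sum to zero over each block and over each position. Then $V_2=(V_0\oplus V_1)^\perp$ consists of the vectors whose restriction to $S$ depends only on the position. The hypotheses give $\chi(\bM)V_0=0$ and $\bM V_1=0$. Hence $f(\bM)$ acts as the scalar $c$ on $V_0$ and as the scalar $f(0)$ on $V_1$. Being symmetric, it preserves $V_2$. The matrix $\bP_\sigma$ preserves $V_0$ and $V_1$ and is the identity on $V_2$, so it commutes with $f(\bM)$.
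\end{proof}

Call two blocks \emph{separated} if every node of one is strictly more central than every node of the other.

\begin{Lemma}\label{lem:rank}
Let $\cF$ be the family of shuffles of a graph $\bA$ that has $J$ separated pairs of blocks. Suppose that the law of the $N$ signals under each shuffle is within total variation distance $\Delta$ of their law under $\bA$. Then $R_N(\cF)\ge Jq^2/n^2-\Delta$.
\end{Lemma}

\begin{proof}
Draw $\sigma$ uniformly, and replace the data by independent data from $\bA$. Since $0\le\err\le1$, this changes the expected error by at most $\Delta$, and it makes $\widehat\bc$ independent of $\sigma$. For two nodes in different blocks, each of the two strict orders is the true one with probability at least $J/(K(K-1))$. Whatever $\widehat\bc$ is, at least one of these orders counts as an error. There are $K(K-1)q^2/2$ such pairs of nodes, out of at most $n^2/2$.
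\end{proof}

\section{Sampling requirements}

\subsection{PageRank, closeness, and betweenness}

We begin with $\cH(\bA)=\bA$, the filter used for the analysis of Erd\H{o}s--R\'enyi graphs in~\cite{rs}.

\begin{Theorem}\label{thm:pagerank}
For each integer $L\ge3$, there is a family $\cF$ of non-bipartite graphs on $n=L^4+L^3+L$ nodes that all have the same $\bA^2$ and satisfy the following. Let $\cH(\bA)=\bA$, or let $\cH$ be any even or odd filter. Then, for closeness, for betweenness, and for PageRank with any $\delta\in(0,1)$,
\[
R_N(\cF)\ge\frac12-\frac2L\qquad\text{for every }N.
\]
\end{Theorem}

\begin{proof}
Start with a clique on $Y=\mathbb Z_L$, and put $K=q=L^2$. Index the blocks by pairs $a=(t,r)$, where $t\in\{1,\dots,L\}$ is the \emph{type} and $r\in\mathbb Z_L$. For each $a$, partition $Y$ into $t$ parts, namely the singletons $\{r+1\},\dots,\{r+t-1\}$ and the set of the remaining $L-t+1$ nodes. Add a set $X_a$ of $L$ nodes. Of these, $t$ are \emph{anchored}: there is one for each part, joined to all nodes of that part. The other $L-t$ are \emph{free}. Finally, add the block $S_a$ and join it completely to $X_a$. Let $\cF$ consist of the shuffles of this graph.

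We have $\bA\one_{S_a}=q\one_{X_a}$ and $\bA\one_{X_a}=L\one_{S_a}+\one_Y$. Thus $(\bA^2-qL\bI)\one_{S_a}=q\one_Y$, and Lemma~\ref{lem:shuffle} shows that all shuffles have the same square. For an even or odd filter, $\bC$ is a polynomial in $\bA^2$, so it is also common to all shuffles.

We show below that each of the three centralities, evaluated on $S_a$, is a strictly decreasing function of the type. Then $J=L^2(L^2-L)/2$, and Lemma~\ref{lem:rank} gives
\[
R_N(\cF)\ge\tfrac12(1-L^{-1})(1+L^{-1}+L^{-3})^{-2}\ge\tfrac12-\tfrac2L.
\]

\emph{Closeness.} A node of $S_a$ is at distance $1$ from $X_a$, and at distance $2$ from $Y$ and the rest of $S_a$. For $b\ne a$, it is at distance $3$ from the anchored nodes of $X_b$, at distance $4$ from $S_b$, and at distance $5$ from the free nodes of $X_b$. Its distance sum is therefore $2t$ plus a constant independent of $a$.

\emph{Betweenness.} Suppose that a shortest path has an interior node in $S_a$, and let $x,x'\in X_a$ be its neighbors on the path. Shortest paths are induced, so this path contains no other node of $S_a\cup X_a$. If it continues past $x'$, its next node $y$ lies in $Y$, at distance $3$ from $x$. Anchored nodes are within distance $2$ of all of $Y$, so $x$ must then be free, and hence an endpoint. Thus the endpoints are either two nodes of $X_a$, or a free node of $X_a$ and a node outside $S_a\cup X_a$. Conversely, every shortest path between such endpoints passes through $S_a$ exactly once, since two nodes of $X_a$ have no common neighbor in $Y$ and free nodes have neighbors only in $S_a$. By symmetry, each node of $S_a$ has betweenness
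\[
q^{-1}\Big[\tbinom L2+(L-t)(n-q-L)\Big].
\]

\emph{PageRank.} The values $\phi_i=\pi_i/d_i>0$ satisfy $d_i\phi_i=1+\delta\sum_{j\sim i}\phi_j$. They take one value $\phi_a$ on $S_a$. They also take one value $\phi_Y$ on $Y$, since rotations of $\mathbb Z_L$ extend to automorphisms. Put $z_a=\phi_a+1/(\delta q)-\phi_Y$. If $x\in X_a$ has $k_x$ neighbors in $Y$, its equation reads
\[
\phi_x=\delta\phi_Y+\delta z_a\frac{q}{q+k_x}.
\]
Substituting this into the equation for $S_a$ gives
\[
(1-\delta^2\rho_t)z_a=\frac1L+\frac1{\delta q}-(1-\delta^2)\phi_Y=:R,
\qquad \rho_t=\frac1L\sum_{x\in X_a}\frac q{q+k_x}\le1.
\]
Suppose that $R\le0$. Then $\phi_x\le\delta\phi_Y$ for all $x$, and the equation for $Y$ gives
\[
(K+L-1)\phi_Y\le1+\delta(L-1)\phi_Y+\delta^2K\phi_Y.
\]
Hence $(1-\delta^2)\phi_Y\le1/K<1/L$, which contradicts $R\le0$. So $R>0$. Increasing $t$ by one replaces a pair of values $(k,0)$ of $k_x$, with $k\ge2$, by $(k-1,1)$. By strict convexity $\rho_t$ decreases, and so do $z_a$ and the PageRank $L\phi_a$.
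\end{proof}

The estimator in Theorem~\ref{thm:pagerank} knows the graph up to isomorphism and may be given the exact covariance. It still cannot tell which block is attached to which set $X_a$. In this family, the eigenvector, Katz, and degree centralities are constant on $S$, so the theorem says nothing about them.

\subsection{Katz and degree centralities}

Our main result treats Katz and degree centralities. The lower bound survives perturbations of the filter, and it holds on graphs with a nontrivial eigenvector centrality ranking that is easy to infer.

\begin{Theorem}\label{thm:katz}
For every $\epsilon\in(0,1/10)$ there is a nonempty open set $\Gamma\subset(0,\infty)^3$ with the following property. Let $(\gamma_0,\gamma_1,\gamma_2)\in\Gamma$ and
\[
\cH(\bA)=\gamma_0\bI+\gamma_1(\bA/n)+\gamma_2(\bA/n)^2.
\]
Then there are constants $C_1,C_2>0$ and, for infinitely many $n$, a family $\cF$ of mutually isomorphic graphs on $n$ nodes such that:
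\begin{enumerate}
\item[(a)] For degree centrality, and for Katz centrality with any $0<\alpha\le(1-\epsilon)/\lambda_1$, we have $R_N(\cF)\ge1/2-\epsilon$ whenever $N\le C_1n^2$.
\item[(b)] If $\gamma_0,\gamma_1,\gamma_2$ are rational, all members of $\cF$ have the same covariance, and the bound in (a) holds for every $N$.
\item[(c)] In each member of $\cF$, at least a fraction $1-\epsilon$ of the pairs of nodes have distinct eigenvector centralities, and $\mathbb E\,\err(\bu,\widehat\bu)\le\epsilon$ whenever $N\ge C_2n$.
\end{enumerate}
\end{Theorem}

The idea is that the square of a quadratic can take the same value at three eigenvalues. We attach to each block a chain of two small sets of nodes. The chains have different sizes, which makes the degrees differ. Their densities are tuned so that the differences between blocks involve only these three eigenvalues.

\begin{proof}
\emph{Step 1: the filters.}
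Fix a rational $\omega\in(0,\epsilon/80]$, and put
\[
\chi_*(\lambda)=\lambda^3+s_*\lambda^2+e_*\lambda-5\omega^2,\qquad s_*=1+\tfrac32\omega,\qquad e_*=\tfrac12\omega-3\omega^2.
\]
This cubic has a positive root $\theta_*$, and $\theta_*^2<5\omega^2<e_*$. The quadratic
\[
h_*(\lambda)=\lambda^2+(s_*+\theta_*)\lambda+\tfrac12(e_*-\theta_*^2)
\]
therefore has positive coefficients, and $\chi_*(\lambda)=(\lambda-\theta_*)(h_*(\lambda)+h_*(\theta_*))$. For a monic quadratic $h$ near $h_*$ and a number $\theta$ near $\theta_*$, define
\[
\chi(\lambda)=(\lambda-\theta)\big(h(\lambda)+h(\theta)\big)=\lambda^3+s\lambda^2+e\lambda-t.
\]
Then $\chi$ is near $\chi_*$, and $\chi$ divides $h^2-h(\theta)^2$. With $b_1=s-1$ and $b_0=e-s+1$, we have $\chi(\lambda)=(\lambda+1)(\lambda^2+b_1\lambda+b_0)+\chi(-1)$.

\medskip
\emph{Step 2: a weighted template.}
Let $K\ge4/\epsilon$ be an integer, to be fixed in Step 3. Take parameters $x_a$ near $\omega$ and $g_a$ near $4\omega^2$ for $a=1,\dots,K$, and $\eta$ near $0$. Define
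\begin{gather*}
\nu_a=1-\frac{\chi(-1)}{x_a},\qquad \mu_a=\nu_a-b_1,\qquad c_a=-b_0-x_a-\mu_a\nu_a,\qquad p_a=\frac{c_a}{g_a},\\
y_a=\frac{g_a}{p_ax_a},\qquad r_a=\frac{\omega+2\omega^2-x_a}{g_a},\qquad \tau_a=\frac{2\omega^2}{g_a},\qquad z=10K\omega-\sum_a(x_a+y_a).
\end{gather*}
The first three definitions give, for every $a$,
\begin{align}
(\lambda+\nu_a)(\lambda-\mu_a)-c_a&=\lambda^2+b_1\lambda+b_0+x_a,\label{eq:quad}\\
(\lambda+\nu_a)\big[(\lambda-\mu_a)(\lambda+1)-x_a\big]-c_a(\lambda+1)&=\chi(\lambda).\label{eq:cubic}
\end{align}
The \emph{base point} is $(h,\theta,x_a,g_a,\eta)=(h_*,\theta_*,\omega,4\omega^2,0)$. There,
\[
\nu_a=2\omega,\quad\mu_a=\omega/2,\quad c_a=2\omega^2,\quad p_a=r_a=\tau_a=\tfrac12,\quad y_a=8\omega,\quad z=K\omega.
\]

The template has \emph{cells} $S_{a,j}$, $X_a$, $Y_a$, and $Z$, for $1\le a,j\le K$, with respective weights $1/K$, $x_a$, $y_a$, and $z$. The total weight is $W=K(1+10\omega)$. The blocks are $S_a=\bigcup_jS_{a,j}$. The densities between cells are as follows, and all unlisted densities are zero.
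\[
\begin{array}{l|l|l}
\text{pair of sets}&\text{density}&\text{at the base point}\\\hline
S_a,\,S_b\ \ (a\ne b)&1&1\\
S_a,\,X_a&1&1\\
X_a,\,X_a&\mu_a/x_a&1/2\\
X_a,\,Y_a&p_a&1/2\\
S,\,Y_a&r_a&1/2\\
Y_a,\,Y_b\ \ (a\ne b)&r_ar_b+\tau_a\tau_b&1/2\\
Y_a,\,Y_a&r_a^2+\tau_a^2-\nu_a/y_a&1/4\\
Y_a,\,Z&r_a/2&1/4\\
S_{a,j},\,Z&\frac12+\eta\big(j-\frac{K+1}2\big)&1/2
\end{array}
\]
Let $\bQ$ be the matrix, indexed by cells, whose $(I,I')$ entry is the density between $I$ and $I'$ times the weight of $I'$.

When the weights are rational, take a common denominator $q$ and give each cell $q$ times its weight in nodes, so that $n=Wq$. The cell $S_{a,j}$ occupies the $j$th run of $q/K$ positions in $S_a$. Let $\bB$ be the symmetric $n\times n$ matrix whose entries, including those on the diagonal, are the corresponding densities divided by $q$. It acts as $\bQ$ on the space $U$ of vectors that are constant on cells.

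Put $\bm\phi_a=p_ax_a\one_{Y_a}$, $\bm\xi=\one_S+\sum_br_b\one_{Y_b}+\frac12\one_Z$, and $\bm\zeta=\sum_b\tau_b\one_{Y_b}$. The table gives
\begin{equation}\label{eq:chain}
\begin{aligned}
(\bB+\bI)\one_{S_a}&=\one_{X_a}+\bm\xi,\\
(\bB-\mu_a\bI)\one_{X_a}&=x_a\one_{S_a}+\bm\phi_a,\\
(\bB+\nu_a\bI)\bm\phi_a&=c_a\one_{X_a}+(\omega+2\omega^2-x_a)\bm\xi+2\omega^2\bm\zeta.
\end{aligned}
\end{equation}
Using \eqref{eq:cubic}, \eqref{eq:chain}, and \eqref{eq:quad}, we obtain
\begin{equation}\label{eq:key}
\begin{aligned}
\chi(\bB)\one_{S_a}&=(\bB+\nu_a\bI)\bm\phi_a-c_a\one_{X_a}+\big[(\bB+\nu_a\bI)(\bB-\mu_a\bI)-c_a\bI\big]\bm\xi\\
&=\big[\bB^2+b_1\bB+(b_0+\omega+2\omega^2)\bI\big]\bm\xi+2\omega^2\bm\zeta.
\end{aligned}
\end{equation}
This vector does not depend on $a$. By Lemma~\ref{lem:shuffle}, $h(\bB)^2$ commutes with every $\bP_\sigma$.

\medskip
\emph{Step 3: the choice of $K$ and $\Gamma$.}
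We claim that $h_*(\bQ)$ is invertible at the base point if $K$ is large. At that point, $U$ is the direct sum of three invariant subspaces. The first consists of the vectors in $U$ that are supported on $S$ and sum to zero on each block. On it, $h_*(\bB)=h_*(0)\bI$. The second is spanned by the differences $\one_{S_a}-\one_{S_b}$, $\one_{X_a}-\one_{X_b}$, and $\one_{Y_a}-\one_{Y_b}$. By \eqref{eq:chain} it is generated under $\bB$ by the differences of blocks, so \eqref{eq:key} gives $\chi_*(\bB)=0$ and $h_*(\bB)^2=h_*(\theta_*)^2\bI$ on it. The third consists of the vectors constant on each of $S$, $\bigcup_aX_a$, $\bigcup_aY_a$, and $Z$. On it, $\bB$ acts as
\[
\bM=\begin{pmatrix}
K-1&\omega&4K\omega&K\omega/2\\
1&\omega/2&4\omega&0\\
K/2&\omega/2&4K\omega-2\omega&K\omega/4\\
K/2&0&2K\omega&0
\end{pmatrix}.
\]
The coefficient of $K^3$ in $\det(\bM-\lambda\bI)$ is $\frac12\omega^2(\lambda-\omega/2)$. It is nonzero at both roots of $h_*$, because $h_*(\omega/2)>0$. These roots do not depend on $K$, so the claim follows. Fix such a $K\ge4/\epsilon$, and note that
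\begin{equation}\label{eq:fraction}
K(K-1)q^2/n^2\ge1-1/K-20\omega\ge1-\epsilon/2.
\end{equation}

By continuity, the base point has an open product neighborhood on which:
\begin{itemize}
\item all weights, all $g_a$, and all coefficients of $h$ are positive;
\item the densities in the last seven rows of the table lie in $(0,1)$;
\item $0<s<2$, $0<e<1$, $0<t<1$, and $h(\bQ)$ is invertible.
\end{itemize}
Let $\Gamma$ consist of the coefficient vectors of the positive multiples of $h(W\lambda)$, with $h$ ranging over its factor of this neighborhood. This set is open. For a filter in $\Gamma$, the matrix $\cH(\bA)$ is a fixed positive multiple of $h(\bA/q)$, and $h$ is rational if the filter is.

Now fix such an $h$. Within the neighborhood, choose a rational $\theta$ and rationals $x_1<\dots<x_K$. Then choose $g_1<\dots<g_K$ so that every $y_a=g_a^2/(c_ax_a)$ is rational, which is possible because $c_a$ does not depend on $g_a$. If $h$ is rational, take the $g_a$ rational. In Step 4 we choose a rational $\eta>0$. All weights are then rational, and if $h$ is rational, so are all densities.

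\medskip
\emph{Step 4: centralities in the template.}
Let $\Lambda$ be the largest eigenvalue of $\bB$. It is the Perron root of $\bQ$, and testing with $\one_S$ gives $\Lambda\ge K-1$. For $0\le\beta\le(1-\epsilon/2)/\Lambda$, put
\[
\mathbf f_\beta=\bB(\bI-\beta\bB)^{-1}\one.
\]
If $\bB$ is replaced by $\bA/q$, then $\mathbf f_0=\bd/q$ and $\bk=\one+\beta\mathbf f_\beta$ with $\beta=\alpha q$. Thus $\mathbf f_\beta$ describes both rankings.

For $a>b$, let $w_i=q^{-1}(\one_{S_a}-\one_{S_b})^\top\bB^i\one$. From \eqref{eq:chain} and the identity $\mu_ax_a=(2-s)x_a-\chi(-1)$,
\[
w_0=0,\qquad w_1=x_a-x_b>0,\qquad w_2=(2-s)w_1+g_a-g_b>0.
\]
By \eqref{eq:key}, $w_{i+3}+sw_{i+2}+ew_{i+1}-tw_i=0$ for all $i\ge0$. Since $\beta<1$, the average of $\mathbf f_\beta$ on $S_a$ exceeds its average on $S_b$ by
\[
\sum_{i\ge1}w_i\beta^{i-1}=\frac{w_1+(w_2+sw_1)\beta}{1+s\beta+e\beta^2-t\beta^3}\ge\frac{x_a-x_b}4.
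\]
The rows of $\bB$ for $S_{a,j}$ and $S_{a,j'}$ differ by $\eta(j-j')\one_Z^\top/q$, and $\|(\bI-\beta\bB)^{-1}\one\|\le2\sqrt n/\epsilon$. Hence $\mathbf f_\beta$ varies by at most $2\eta KW/\epsilon$ within a block. Fix a rational $\eta>0$ in the neighborhood for which this is less than $\frac1{16}\min_a(x_{a+1}-x_a)$. Then $\mathbf f_\beta$ separates every pair of blocks, with a positive margin independent of $\beta$ and $q$.

The Perron vector $\mathbf v$ of $\bB$ is positive and lies in $U$. Since $\chi(\Lambda)\ne0$ and $\Lambda\ne0$, it is orthogonal to the spaces $V_0$ and $V_1$ in the proof of Lemma~\ref{lem:shuffle}. Its value $v_j$ on $S_{a,j}$ therefore depends only on $j$. Comparing rows again gives
\begin{equation}\label{eq:perron}
\Lambda(v_j-v_{j'})=\eta(j-j')\one_Z^\top\mathbf v/q,
\end{equation}
so $v_j$ is strictly increasing in $j$.

\medskip
\emph{Step 5: unweighted graphs.}
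Let $D$ be a common denominator of the weights, and take $q=2Dk$ for a large integer $k$. Every cell size is then a multiple of $2k$. Round each density to a nearest multiple $\ell/k$ of $1/k$. Split each cell into $k$ equal groups indexed by $\mathbb Z_k$, using the same split by position in every block. Between two distinct cells, join group $i$ of the first completely to groups $i+1,\dots,i+\ell$ of the second, where cells in $S$ are listed before all others. Inside a cell $I$, use a circulant graph of the even degree $\ell|I|/k<|I|$.

This defines a graph $\bA$, and we let $\cF$ consist of its shuffles. The graph is connected, since $S$ induces a complete multipartite graph and every other node has a neighbor in $S$. Its rows satisfy the hypothesis of Lemma~\ref{lem:shuffle}. The matrix $\bA/q$ preserves $U$ and acts on it as a matrix $\bQ_k=\bQ+O(1/n)$. Here and below, constants may depend on $\epsilon$ and the filter, but not on $n$ or $\alpha$.

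As $k\to\infty$, we have $\lambda_1/q\to\Lambda$. For large $k$, every $\alpha\le(1-\epsilon)/\lambda_1$ therefore gives a value $\beta=\alpha q$ in the interval of Step 4. On that compact interval, $\bQ_k(\bI-\beta\bQ_k)^{-1}\one$ converges uniformly to $\bQ(\bI-\beta\bQ)^{-1}\one$. So, for large $k$, all pairs of blocks are separated by degree and by each of these Katz centralities. Lemma~\ref{lem:rank} and \eqref{eq:fraction} give
\begin{equation}\label{eq:risk}
R_N(\cF)\ge\tfrac12-\tfrac\epsilon4-\Delta.
\end{equation}

\medskip
\emph{Step 6: proof of (a) and (b).}
If $h$ is rational, take $k$ divisible by the denominators of all densities. Then $\bQ_k=\bQ$, so \eqref{eq:key} holds for $\bA/q$. Lemma~\ref{lem:shuffle} shows that all shuffles have the same covariance. Thus $\Delta=0$, which proves (b).

For general $h$, a shuffle changes only the complete or empty pieces between $S$ and the sets $X_a$. Hence $\bA_\sigma-\bA$ is constant on pairs of cells and vanishes on $U^\perp$. Both $U$ and $U^\perp$ are invariant under every shuffle. The projections of a signal onto them are therefore independent, and the law of the projection onto $U^\perp$ does not depend on $\sigma$. On $U$, Step 2 gives, in spectral norm,
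\[
h(\bA_\sigma/q)^2=\bP_\sigma h(\bB)^2\bP_\sigma^\top+O(1/n)=h(\bB)^2+O(1/n).
\]
The dimension of $U$ is fixed. By Step 3, $h(\bB)^2$ is positive definite on $U$, with eigenvalues independent of $n$. So the eigenvalues $\rho_i$ of $h(\bA/q)^{-2}h(\bA_\sigma/q)^2$ on $U$ are $1+O(1/n)$, and the Kullback--Leibler divergence per signal is
\[
\tfrac12\sum_i(\rho_i-1-\log\rho_i)=O(n^{-2}).
\]
Pinsker's inequality gives $\Delta=O(\sqrt N/n)$. For $N\le C_1n^2$ with $C_1$ small, \eqref{eq:risk} proves (a).

\medskip
\emph{Step 7: proof of (c).}
It suffices to treat $\bA$, since the other members are relabelings of it. We have $\lambda_1\ge(K-1)q\ge0.9n$. The squared eigenvalues of $\bA$ sum to at most $n^2$, so all other eigenvalues have modulus below $n/2$. Because the filter coefficients are positive, $\bC$ has leading eigenvector $\bu$, bounded norm, and a top eigengap $G$ bounded away from zero.

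We use two standard results. For Gaussian signals with bounded $\|\bC\|$ and any fixed $\varrho\in(0,1)$, there is a constant $C'$ such that $N\ge C'n$ implies $\|\widehat\bC-\bC\|\le\varrho$ with probability at least $1-2\exp(-n)$~\cite[Corollary 5.50]{vershynin}. Moreover, $\min_\pm\|\bu\pm\widehat\bu\|\le2^{3/2}\|\widehat\bC-\bC\|/G$~\cite{yws}. Since $(\one^\top\bu)^2\ge\bu^\top\bA\bu\ge0.9n$, our sign convention selects the correct sign when this distance is below $1/2$. Thus, for any fixed small $\varrho'>0$, a large enough $C_2$ ensures $\|\widehat\bu-\bu\|\le\varrho'$ with probability at least $1-2\exp(-n)$.

The cell values of $\sqrt n\,\bu$ converge to a Perron vector of $\bQ$. By \eqref{eq:perron}, there is a constant $c'>0$ such that, for large $n$, nodes of $S$ with different indices $j$ differ in eigenvector centrality by at least $c'/\sqrt n$. Each value of $j$ accounts for $q$ nodes, so by \eqref{eq:fraction} these pairs form at least a fraction $1-\epsilon/2$ of all pairs. Such a pair is misordered only if one of its nodes has $|\widehat u_i-u_i|\ge c'/(2\sqrt n)$. When $\|\widehat\bu-\bu\|\le\varrho'$, there are at most $4n(\varrho'/c')^2$ such nodes. Hence
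\[
\mathbb E\,\err(\bu,\widehat\bu)\le\epsilon/2+8(\varrho'/c')^2+2\exp(-n),
\]
which is at most $\epsilon$ for small $\varrho'$ and large $n$.
\end{proof}

In these graphs, almost all nodes lie in a $K\times K$ grid of cells. The eigenvector centrality sorts the grid by columns, and the signals reveal that order. Katz and degree centralities sort it by rows, and for a rational filter all $K!$ orders of the rows fit the data equally well. The difficulty in~\cite{rs} comes from small differences in centrality. Here, by contrast, the degrees in different rows differ by $\Omega(n)$, with a constant depending on $\epsilon$ and the filter.

Neither the restriction on $\alpha$ nor the one on $N$ can simply be dropped from (a). As $\alpha\to1/\lambda_1$, the normalized Katz vector tends to $\bu$~\cite{benzi}, which is inferable by (c). If $\gamma_0,\gamma_1,\gamma_2$ are algebraically independent, then $\cH(\bA)^2=\cH(\bA')^2$ forces $\bA=\bA'$, by comparing the coefficients of $\gamma_0\gamma_1$. For such filters the graph is identifiable, and (a) and (c) show that the sampling requirements of the two rankings still differ by a factor $\Omega(n)$.

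\subsection{The role of the filter order}

We next show that the second order in Theorem~\ref{thm:katz}(b) cannot be lowered. After scaling, a known first-order filter has the form $\gamma\bI+\bA$.

\begin{Theorem}\label{thm:positive}
Let $\cH(\bA)=\gamma\bI+\bA$ with $\gamma\ge0$ known. For every graph and every $0<\alpha<1/\lambda_1$,
\begin{equation}\label{eq:katz}
\bd=\diag(\bC)-\gamma^2\one,\qquad
\bk=\big[(1+\alpha\gamma)^2\bI-\alpha^2\bC\big]^{-1}\big[(1+2\alpha\gamma)\one+\alpha\bd\big].
\end{equation}
Let $\widehat\bk$ be obtained by substituting $\widehat\bC$ for $\bC$ in both formulas. Suppose that the inputs are i.i.d.\ and white, not necessarily Gaussian, with $\mathbb E\|\by_\ell\|^4\le m^2$. If $\epsilon,\eta\in(0,1)$ and
\[
N\ge\frac{4m^2(\alpha^2+\alpha/\sqrt n)^2}{\eta\,\epsilon^2(1-\alpha\lambda_1)^2},
\]
then $\|\widehat\bk-\bk\|\le\epsilon\|\bk\|$ with probability at least $1-\eta$.
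\end{Theorem}

\begin{proof}
The first identity follows from $\diag(\bA)=0$ and $\diag(\bA^2)=\bd$. For the second, write
\[
\bG:=(1+\alpha\gamma)^2\bI-\alpha^2\bC=\big[(1+2\alpha\gamma)\bI+\alpha\bA\big](\bI-\alpha\bA)
\]
and apply both sides to $\bk$. The smallest eigenvalue of $\bG$ is $(1-\alpha\lambda_1)(1+2\alpha\gamma+\alpha\lambda_1)\ge1-\alpha\lambda_1$, so $\bG$ is invertible.

Put $\bE=\widehat\bC-\bC$. Since $\mathbb E\|\bE\|_F^2\le m^2/N$, Markov's inequality gives
\[
(\alpha^2+\alpha/\sqrt n)\|\bE\|_F\le\epsilon(1-\alpha\lambda_1)/2
\]
with probability at least $1-\eta$. On this event, the eigenvalues of $\bG-\alpha^2\bE$ are at least $(1-\alpha\lambda_1)/2$. The claim follows from $(\bG-\alpha^2\bE)(\widehat\bk-\bk)=\alpha\diag(\bE)+\alpha^2\bE\bk$ and $\|\bk\|\ge\sqrt n$.
\end{proof}

The same arguments settle the case in which the inputs are also observed. Then $n$ Gaussian inputs and their outputs almost surely reveal the matrix $\cH(\bA)$. A known first-order filter gives $\bA$ itself. A known second-order filter gives $(\gamma\bI+\bA)^2$ for some $\gamma\ge0$, by completing the square, and hence gives $\bd$ and $\bk$ by \eqref{eq:katz}. In the other direction, the filter $\bA^2$ is the same matrix on all graphs of Theorem~\ref{thm:pagerank}. By Lemma~\ref{lem:shuffle}, the filter $(\bA/q)^3+s(\bA/q)^2+e(\bA/q)$ is the same matrix on all graphs of Theorem~\ref{thm:katz}(b). The smallest order of a known filter at which a ranking can fail to be identifiable is therefore as follows.
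\begin{center}
\begin{tabular}{l|cc}
&inputs hidden&inputs observed\\\hline
PageRank, closeness, betweenness&1&2\\
Katz, degree&2&3
\end{tabular}
\end{center}

\section{An example on 18 nodes}

We illustrate the mechanism of Theorem~\ref{thm:katz} with an example that can be checked by hand. The filter is
\[
\cH(\bA)=4\bA+\bA^2.
\]
Take sets $S_1,S_2,X_1,X_2,Y_1$ of two nodes each, and a set $Y_2$ of eight nodes. Join the pairs $(S_1,S_2)$, $(X_1,X_2)$, $(S_1,X_1)$, $(S_2,X_2)$, and $(X_1,Y_1)$ completely. Give each node of $Y_2$ one neighbor in $X_2$ and one in $Y_1$, so that each node of $X_2\cup Y_1$ receives four of these edges.

For $\bm\psi_0=\one_{S_1}-\one_{S_2}$, $\bm\psi_1=\one_{X_1}-\one_{X_2}$, and $\bm\psi_2=2\cdot\one_{Y_1}-\one_{Y_2}$, we have
\[
(\bA+2\bI)\bm\psi_0=2\bm\psi_1,\qquad(\bA+2\bI)\bm\psi_1=2\bm\psi_0+\bm\psi_2,\qquad(\bA+2\bI)\bm\psi_2=4\bm\psi_1.
\]
Thus $\chi(\bA)\bm\psi_0=0$ for $\chi(\lambda)=(\lambda+2)^3-8(\lambda+2)$. Since $\cH(\lambda)^2-16=(\lambda+2)\chi(\lambda)$, Lemma~\ref{lem:shuffle} shows that exchanging $S_1$ and $S_2$ leaves the covariance unchanged.

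On the other hand, $\bm\psi_0^\top\bA^i\one$ equals $0,0,-8$ for $i=0,1,2$. Summing the Katz series as in Step 4, the Katz centrality on $S_2$ exceeds that on $S_1$ by
\[
\frac{4\alpha^2}{1+6\alpha+4\alpha^2-8\alpha^3}>0.
\]
The exchange reverses this order for every $\alpha\in(0,1/\lambda_1)$, and no number of signals can detect it.

\section{Conclusions and future work}

The eigenvector centrality can be inferred blindly because it is an eigenvector of the signal covariance. We have shown that none of the four other centralities named in~\cite{rs}, nor the degree, admits a guarantee of the same generality. On suitable graphs and with known filters of order one or two, their rankings cannot be estimated much better than by guessing, and these orders are the smallest at which identifiability fails. An extension of~\cite{rs} to Katz centrality or PageRank must therefore restrict the filter or the graph.

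Our lower bounds concern constructed graphs and particular sets of filters. They do not cover typical random graphs or the fourth-order filter in the experiments of~\cite{rs}. We also leave open whether $n^2$ is the right order in Theorem~\ref{thm:katz}(a) for typical filters in $\Gamma$, and whether Katz rankings remain identifiable when a first-order filter has unknown coefficients.

\end{document}
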